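# A Square-Root Law for Learning the Gradient Field of a Parameterized Quantum Circuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lie algebraic gradient estimators write the gradient of a parameterized quantum circuit as a short vector of measured data times a classically computed matrix. They require a small dynamical Lie algebra, and the data must be measured again at every parameter value. We determine how much data is needed to obtain the loss and its gradient throughout a region, with no algebraic assumption. Let the $p$ parameters be independent Gaussians around any center, each entering one gate, with widths $w_l$ and arbitrary generators $H_l$. Put $T=\sum_l w_l^2\|H_l\|^2$. We show that a classical model of the loss with root-mean-square error $\epsilon$ can be learned with
$$\mathrm{poly}(p/\epsilon)\cdot\exp\Big(O\big(\sqrt{T\log(1/\epsilon)}\big)\Big)$$
shots and classical time. The number of qubits, the fixed layers, the input state and the bounded observable are arbitrary. A lower bound matches the exponent, even for commuting generators and without a barren plateau. For generators of norm at most one, the largest width that always admits a polynomial-cost model is therefore $\Theta(\log p/\sqrt p)$ at constant accuracy and $\Theta(\sqrt{\log p/p})$ at inverse-polynomial accuracy.

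## 1 Introduction

Training a parameterized quantum circuit (PQC) requires many gradients, and each is paid for in measurements. Heidari, Mozakka and Szpankowski [1] showed that this cost drops when the dynamical Lie algebra (DLA) of the circuit has polynomial dimension. The gradient is then a short vector of Hadamard-test values multiplied by a classically computable matrix. For exponential DLAs they give truncated, randomized and small-parameter approximations. They leave open the treatment of black-box layers, higher derivatives, and lower bounds on the resources required.

These questions lead to a more basic one. How much quantum data does a classical computer need in order to produce the gradient by itself, throughout a region of parameter space?

The regions of most interest are small Gaussian neighborhoods of an initial guess. Such initializations can provably avoid barren plateaus without a small DLA, typically at widths of order $1/\sqrt p$ [2, 3]. Cerezo *et al.* [4] ask whether landscapes without barren plateaus can be simulated classically after an initial round of measurements, and they name warm starts as a possible exception. Lerch *et al.* [5] obtained such a simulation for general circuits at width $O(1/\sqrt p)$ and constant accuracy.

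Two gaps remain. A trainable loss may vary by only an inverse-polynomial amount, which constant accuracy does not resolve. It was also unknown how much wider the region must be before efficient simulation becomes impossible. This paper closes both gaps for Gaussian regions in which each parameter enters one gate.

### 1.1 Summary of the Main Results

Consider
$$
U(a)=V_pe^{ia_pH_p}\cdots V_1e^{ia_1H_1},\qquad \mathcal L(a)=\operatorname{tr}\big(O\,U(a)\rho\,U(a)^\dagger\big),\tag{1}
$$
with arbitrary unitaries $V_l$, Hermitian generators $H_l$, state $\rho$, and observable $\|O\|\le1$. The parameters $a_l\sim N(a_l^*,w_l^2)$ are independent. Their *total variance* is
$$T=\sum_{l=1}^p w_l^2\|H_l\|^2.$$
An *$\epsilon$-surrogate* is a function $\widehat{\mathcal L}$ with $\mathbb E|\widehat{\mathcal L}(a)-\mathcal L(a)|^2\le\epsilon^2$.

**Theorem 1.** *For $0<\epsilon,\delta\le1/2$, Algorithm 1 outputs an $\epsilon$-surrogate with probability at least $1-\delta$. Its number of shots, its classical running time and the time to evaluate the surrogate are at most*
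$$\mathrm{poly}\big(p,1/\epsilon,\log(1/\delta)\big)\cdot\exp\Big(O\big(\sqrt{T\log(1/\epsilon)}\big)\Big).$$
*The algorithm only runs the given circuit at non-adaptively chosen parameters and measures $O$.*

**Theorem 2.** *There are constants $c_0,C_0>0$ with the following property. Let all widths equal $w\le1$, let $\epsilon\le1/8$, and suppose $T=pw^2\ge C_0\log(1/\epsilon)$. There are a circuit with $p$ commuting generators of norm at most one, an input state, and a family of $\pm1$-valued observables for which finding an $\epsilon$-surrogate with probability $2/3$ requires*
$$\exp\Big(c_0\sqrt{T\log(1/\epsilon)}\Big)$$
*shots. The bound also applies to the number of bits describing the surrogate. It remains true under the promise $\operatorname{Var}\mathcal L\ge\epsilon^2$.*

Together they locate the boundary of efficient simulation.

**Corollary 1.** *Consider all circuits (1) with $\|H_l\|\le1$ and common width $w\le1$.*

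1. *For fixed $\epsilon\le1/8$, surrogates can always be learned at polynomial cost if and only if $w=O(\log p/\sqrt p)$.*
2. *For $\epsilon=p^{-\kappa}$ with fixed $\kappa>0$, this holds if and only if $w=O(\sqrt{\log p/p})$.*

Further consequences are as follows.

- If $T=O(\log p)$ and the loss has inverse-polynomial variance, a polynomial-cost surrogate captures all but an inverse-polynomial fraction of that variance. This answers the question of [4] affirmatively in this regime.
- The gradient and the Hessian are obtained by differentiating the surrogate, with no further shots (Corollary 2).
- For single-qubit Pauli generators, the threshold is the same up to a factor of $\sqrt{\log p}$ at accuracy $1/8$ (Proposition 1).
- Up to an explicit additive error, the upper bound extends to hypercube regions and to layers $e^{iA(a)}$ with several noncommuting terms (Proposition 2).

### 1.2 Comparison With Related Methods

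| Method | Main assumption | Region covered | Cost |
|---|---|---|---|
| Lie algebraic estimator [1] | polynomial DLA | one point | polynomial |
| Shadow tomography [6, 7] | joint measurements | one point | polylog $p$ copies [7] |
| $\mathfrak g$-sim [8] | $O$ in a polynomial DLA | all parameters | polynomial |
| Taylor surrogate [5] | bounded derivatives | $T=O(1)$ | polynomial for constant $\epsilon$ |
| Pauli propagation [5] | Clifford center | $T=O(1)$ | $p^{O(\log(1/\epsilon))}$ |
| Theorems 1 and 2 | one gate per parameter | any $T$ | $\mathrm{poly}(p/\epsilon)\,e^{\Theta(\sqrt{T\log(1/\epsilon)})}$ |

**Pointwise estimators.** The methods of [1, 6, 7] return the gradient at one parameter value. They use the quantum device again at every training step.

**Patch surrogates.** The closest work is [5]. A Taylor polynomial of degree $k$ has $\binom{p+k}{k}$ coefficients, so its cost is superpolynomial once $k$ grows. Our bound on the rank of the landscape does not depend on $p$. On the other hand, [5] allows a parameter to recur in distant gates and gives worst-case guarantees at width $O(1/p)$. We do not cover these settings.

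**Classical simulation.** Other average-case simulations rely on noise [9] or on locally scrambling layers [10]. We assume neither, but we use measured data.

**Tensor trains.** Tensor trains [11] have been used as surrogates for quantum models in [12, 13]. Algorithm 1 adapts the sequential method of matrix product state tomography [14] and its improper agnostic version [15]. Its paired queries are in the style of Kushilevitz and Mansour [16]. The new ingredient is the rank bound, which holds for every circuit (1) and has the optimal exponent.

## 2 Preliminaries and Model

**Notation.** Logarithms are natural. For a function of the parameters, $\|f\|$ is its $L^2$ norm under the parameter distribution. For an operator, $\|\cdot\|$ is the operator norm. Let $\mathcal K$ be the space of matrices with inner product $\langle x,y\rangle=\operatorname{tr}x^\dagger y$ and norm $\|\cdot\|_2$. We write $\mathrm{ad}_B\,y=By-yB$.

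### 2.1 General Framework

A *shot* at $a$ returns a random number in $[-1,1]$ with mean $\mathcal L(a)$. The learner knows the parameter distribution and an upper bound on $T$. It need not know $V_l$, $H_l$, $\rho$ or $O$. Classical time counts arithmetic operations.

No bound depends on the Hilbert space dimension. By Stinespring dilation, the $V_l$ may therefore be replaced by arbitrary channels.

### 2.2 Weighted States

Let $\varrho$ be a random state with invertible mean $\sigma$. Its *weighted state* and *moment operator* are
$$\xi=\sigma^{-1/4}\varrho\,\sigma^{-1/4}\in\mathcal K,\qquad S=\mathbb E\,|\xi\rangle\langle\xi|.$$
This is the weighting of a quantum $\chi^2$ divergence [17]. The matrix $\xi$ is positive semidefinite. By Cauchy–Schwarz, every $\|O\|\le1$ satisfies
$$
\operatorname{tr}(O\varrho)=\langle o,\xi\rangle,\qquad o=\sigma^{1/4}O\sigma^{1/4},\qquad\|o\|_2\le1.\tag{2}
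$$

Apply an independent random unitary $U$, and put $\tilde\sigma=\mathbb E\,U\sigma U^\dagger$. The new weighted state is $\Phi_U\xi$, where
$$\Phi_Uy=B_UyB_U^\dagger,\qquad B_U=\tilde\sigma^{-1/4}U\sigma^{1/4}.$$
The new moment operator is $\mathbb E\,\Phi_US\Phi_U^\dagger$. A deterministic $U$ leaves its spectrum unchanged.

### 2.3 Functions of the Adjoint Map

Given an invertible state $\sigma$, define the self-adjoint operator $\Lambda=\frac14\mathrm{ad}_{\log\sigma}$ on $\mathcal K$. For an operator $Y$ on $\mathcal K$ and a function $m(x)$, write
$$m\bullet Y=m(\mathrm{ad}_\Lambda)Y,\qquad Y(u)=e^{iu\Lambda}Ye^{-iu\Lambda}.$$
Thus $e^x\bullet Y=e^\Lambda Ye^{-\Lambda}$, and composing two such operations multiplies their functions.

Let $\mu$ be the probability measure with density $\frac12\operatorname{sech}(\pi u/2)$. Its Fourier transform is $\operatorname{sech}x$, so
$$\operatorname{sech}\bullet\,Y=\int Y(u)\,d\mu(u).$$

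The inequality in the next lemma is the Wigner–Yanase concavity theorem [18]. We need its exact remainder. Similar averages occur in the theory of recovery maps [19].

**Lemma 1.** *Let $\tau_U=U\sigma^{1/2}U^\dagger$ and $C_Uy=\tau_U\tilde\sigma^{-1/2}y-y\,\tilde\sigma^{-1/2}\tau_U$. With $\Lambda$ defined by $\tilde\sigma$,*
$$I-\mathbb E\,\Phi_U\Phi_U^\dagger=\tfrac12\operatorname{sech}\bullet\,\mathbb E\,C_U^\dagger C_U\succeq0.$$

*Proof.* Write $C_U=L-R$ for its left and right multiplications. Since $\mathbb E\tau_U^2=\tilde\sigma$, we have $\mathbb EL^\dagger L=\mathbb ER^\dagger R=I$. The operator $M=\Phi_U\Phi_U^\dagger$ maps $y$ to $NyN$, where $N=\tilde\sigma^{-1/4}\tau_U\tilde\sigma^{-1/4}$. Hence
$$R^\dagger Ly=\tau_U\tilde\sigma^{-1/2}\,y\,\tau_U\tilde\sigma^{-1/2}=e^\Lambda Me^{-\Lambda}y.$$
It follows that $\mathbb EC_U^\dagger C_U=2I-2\cosh\bullet\,\mathbb EM$. Apply $\operatorname{sech}\bullet$ to both sides. ∎

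## 3 Low-Rank Structure of the Loss

Suppose $\rho$ is invertible. Let $\xi_l$ and $S_l$ be the weighted state and the moment operator after $l$ layers of (1). The following estimate takes the place of a bound on the dimension of the DLA.

**Theorem 3.** *For every $l$ and every integer $q\ge2$,*
$$\operatorname{tr}S_l^{\,q}\le\exp(900\,T/q).$$

The proof is given in Section 5. For $0<\lambda<1$, take $q=\max\{2,\lceil30\sqrt{T/\log(1/\lambda)}\rceil\}$. The number of eigenvalues of $S_l$ above $\lambda$ is then at most
$$
\lambda^{-q}e^{900T/q}\le n(\lambda):=\lambda^{-2}\exp\Big(60\sqrt{T\log(1/\lambda)}\Big).\tag{3}
$$

We say that $F(a)$ has *cut rank* at most $r$ if, for every $l$, it is a sum of $r$ products $f(a_{\le l})g(a_{>l})$.

**Theorem 4.** *For every circuit (1) and $0<\epsilon<1$, there is a function $F$ with $\|F\|\le1$, $\|\mathcal L-F\|\le\epsilon$, and cut rank at most $r(\epsilon):=2n(\epsilon^2/8)$.*

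*Proof.* Mix $\rho$ with the maximally mixed state, with weight $\epsilon/4$. This makes $\rho$ invertible and changes $\mathcal L$ by at most $\epsilon/2$. Put $\lambda=\epsilon^2/8$.

We construct spaces $\mathcal V_l\subseteq\mathcal V_{l-1}\otimes L^2(a_l)$ of dimension at most $2n(\lambda)$, starting from the constants $\mathcal V_0$. Orthogonal projections $P_{\mathcal V}$ act on $\mathcal K$-valued functions coordinatewise. The invariant is
$$
\mathbb E\,|e_l\rangle\langle e_l|\preceq2\lambda I,\qquad e_l=\xi_l-P_{\mathcal V_l}\xi_l.\tag{4}
$$
It holds for $l=0$, since $e_0=0$.

Let $\mathcal W=\mathcal V_{l-1}\otimes L^2(a_l)$ and $e'=\xi_l-P_{\mathcal W}\xi_l$. The map $\Phi$ of layer $l$ depends only on $a_l$, so $e'=\Phi e_{l-1}$. By Lemma 1 and (4), the operator $E'=\mathbb E|e'\rangle\langle e'|$ satisfies $E'\preceq2\lambda I$. Since $e'$ is a projection of $\xi_l$, also $E'\preceq S_l$.

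Let $\mathcal A$ and $\mathcal B$ be the spectral subspaces of $S_l$ and $E'$, respectively, for eigenvalues above $\lambda$. Both have dimension at most $n(\lambda)$. Define
$$\mathcal V_l=\{P_{\mathcal W}\langle y,\xi_l\rangle:\ y\in\mathcal A+\mathcal B\}.$$
Put $v=(P_{\mathcal W}-P_{\mathcal V_l})\xi_l$ and $E''=\mathbb E|v\rangle\langle v|$. By orthogonality, $\mathbb E|e_l\rangle\langle e_l|=E'+E''$ and $E''\preceq S_l$.

The operator $E''$ vanishes on $\mathcal A$, so $E''\preceq\lambda I$. It also vanishes on $\mathcal B$, so $E'+E''$ preserves $\mathcal B$ and $\mathcal B^\perp$. On $\mathcal B$ the sum equals $E'$. On $\mathcal B^\perp$ each summand is at most $\lambda$. This proves (4), with no accumulation of error over the layers.

Finally, let $F$ be the projection of the perturbed loss onto $\mathcal V_p$. By (2) and (4), the projection error is at most $\sqrt{2\lambda}=\epsilon/2$. The rank bound follows from $\mathcal V_p\subseteq\mathcal V_l\otimes L^2(a_{>l})$. ∎

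The spaces $\mathcal V_l$ do not depend on $O$. As in [1], the observable enters only through a short vector of coefficients. Here that vector is the same at all parameter values.

## 4 Efficient Estimation from Loss Measurements

Let $z_l=(a_l-a_l^*)/w_l$. Let $\chi(z)\in\mathbb R^k$ list the orthonormal Hermite polynomials of degree less than $k$. Set
$$\epsilon'=\epsilon/4,\qquad k=\lceil22T+2\log_2(1/\epsilon')\rceil,\qquad R=\big\lceil3p^2r(\epsilon')/\epsilon'^4\big\rceil.$$

**Algorithm 1: Landscape Estimation**

1. Set $\phi_0=1$.
2. For $l=1,\dots,p$:
   - Put $\psi(a_{\le l})=\phi_{l-1}(a_{<l})\otimes\chi(z_l)$.
   - Repeatedly draw independent prefixes $x,x'$ of length $l$ and a suffix $y$. Take shots $b$ at $(x,y)$ and $b'$ at $(x',y)$.
   - Form a symmetric estimate of $\Omega=\mathbb E[bb'\psi(x)\psi(x')^{\mathsf T}]$ with operator-norm error at most $1/R$.
   - Let the rows of $Q_l$ be its top $R$ orthonormal eigenvectors, or all of them if there are fewer. Set $\phi_l=Q_l\psi$.
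3. Estimate $\mathbb E[\phi_p\mathcal L]$ by a vector $\hat c$ with Euclidean error at most $\epsilon'$.
4. **Return** $\widehat{\mathcal L}=\hat c^{\mathsf T}\phi_p$.

*Proof of Theorem 1.* The coordinates of each $\psi$ and $\phi_l$ are orthonormal. Every sampled entry therefore has second moment at most one. Entrywise accuracy $1/(kR^2)$ suffices in step 2. Median-of-means estimation achieves all the required accuracies with $\mathrm{poly}(p,k,R,\log(1/\delta))$ shots and operations. This is the claimed cost.

For the error, let $P_l$ project onto the tensor product of the span of the coordinates of $\phi_l$ with the polynomials of degree less than $k$ in each later variable. These projections decrease with $l$.

Differentiating (1) gives $|\partial_{z_l}^k\mathcal L|\le(2w_l\|H_l\|)^k$. The Hermite expansion then gives
$$
\|\mathcal L-P_0\mathcal L\|^2\le\sum_l\frac{\|\partial_{z_l}^k\mathcal L\|^2}{k!}\le\frac{(4T)^k}{k!}\le2^{-k}\le\epsilon'^2.\tag{5}
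$$

At step $l$ we have $\Omega=\mathbb E_y[v(y)v(y)^{\mathsf T}]$, where $v(y)=\mathbb E_x[\psi(x)\mathcal L(x,y)]$. Bessel's inequality gives $\operatorname{tr}\Omega\le1$. The discarded eigenvalues of the estimate are thus at most $2/R$. The compression of $\Omega$ to the discarded space has norm at most $3/R$.

Consequently $h_l=(P_{l-1}-P_l)\mathcal L$, viewed as an integral kernel across cut $l$, has operator norm at most $\sqrt{3/R}$. Take $F$ from Theorem 4 at accuracy $\epsilon'$. Across every cut it has trace norm at most $\sqrt{r(\epsilon')}$. Hence $h=\sum_lh_l=(P_0-P_p)\mathcal L$ satisfies
$$
\|h\|^2=\langle\mathcal L,h\rangle\le\|\mathcal L-F\|\,\|h\|+p\sqrt{3r(\epsilon')/R}\le\epsilon'\|h\|+\epsilon'^2.\tag{6}
$$
So $\|h\|\le2\epsilon'$. Adding the errors in (5) and step 3 gives $\|\mathcal L-\widehat{\mathcal L}\|\le4\epsilon'=\epsilon$. ∎

## 5 Proof of Theorem 3

We increase the variance of one gate continuously and differentiate $\operatorname{tr}S^q$. The derivative contains a positive part and a negative part supplied by Lemma 1. The negative part absorbs the unbounded portion of the generator. What remains is controlled by the following lemma, which is the source of the factor $1/q$.

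### 5.1 A Positivity Bound

Hölder's inequality bounds each summand below by a constant multiple of $\|B\|^2\operatorname{tr}S^q$. The lemma bounds the whole sum by the same amount. It is a discrete analogue of the diamagnetic inequality [20].

**Lemma 2.** *Let $S=\mathbb E|\xi\rangle\langle\xi|$, where $\xi$ is a bounded random positive semidefinite matrix. For every Hermitian $B$ and integer $q\ge2$,*
$$\sum_{k=1}^{q-1}\operatorname{tr}\big(S^k\,\mathrm{ad}_B\,S^{q-k}\,\mathrm{ad}_B\big)\le4\|B\|^2\operatorname{tr}S^q.$$

*Proof.* Take independent copies $\xi^1,\dots,\xi^q$, indexed cyclically. For operators $Y_m$ on $\mathcal K$,
$$\operatorname{tr}(SY_1\cdots SY_q)=\mathbb E\prod_m\langle\xi^m,Y_m\xi^{m+1}\rangle.$$
The numbers $\kappa_m=\operatorname{tr}(\xi^m\xi^{m+1})$ are nonnegative. In contrast,
$$\langle\xi^m,\mathrm{ad}_B\,\xi^{m+1}\rangle=2i\operatorname{Im}\operatorname{tr}(\xi^mB\xi^{m+1})$$
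is purely imaginary. Cauchy–Schwarz for $\xi^{1/2}\xi'^{1/2}$ and $\xi^{1/2}B\xi'^{1/2}$ gives
$$|\operatorname{tr}(\xi B\xi')|^2\le\operatorname{tr}(\xi\xi')\operatorname{tr}(\xi B\xi'B).$$
We can therefore write $\langle\xi^m,\mathrm{ad}_B\,\xi^{m+1}\rangle=i\kappa_mr_m$, with $r_m$ real and
$$\kappa_mr_m^2\le4\langle\xi^m,\mathsf B\xi^{m+1}\rangle,\qquad \mathsf By:=ByB.$$
By cyclic symmetry, $q$ times the sum in the lemma equals
$$
-\mathbb E\Big[\prod_j\kappa_j\sum_{m\ne m'}r_mr_{m'}\Big]
=\mathbb E\Big[\prod_j\kappa_j\Big(\sum_mr_m^2-\big(\textstyle\sum_mr_m\big)^2\Big)\Big].
$$
Drop the negative square. What remains is at most $4q\operatorname{tr}(S^q\mathsf B)\le4q\|B\|^2\operatorname{tr}S^q$. ∎

### 5.2 Differential of the Moment Operator

Fix a Hermitian $H$ with $\|H\|\le1$. Apply $e^{i\theta H}$, with independent $\theta\sim N(0,t)$, to a random state with invertible mean. The resulting mean $\sigma_t$ and moment operator $S_t$ are smooth in $t$. Passing from $t$ to $t+h$ applies a further independent rotation with $\theta\sim N(0,h)$.

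Fix $t$, put $\tau=\sigma_t^{1/2}$, and define $\Lambda$ by $\sigma_t$. Let $H_L$ and $H_R$ be left and right multiplication by $H$. For the further rotation, $\Phi_\theta^\dagger=I-\theta G+O(\theta^2+h)$, where
$$Gy=i\big(\tau^{1/2}H\tau^{-1/2}y-y\,\tau^{-1/2}H\tau^{1/2}\big).$$
Likewise, the operator in Lemma 1 is $C_\theta=\theta C+O(\theta^2+h)$, where
$$Cy=i[H,\tau]\tau^{-1}y-iy\,\tau^{-1}[H,\tau].$$
In the notation of Section 2.3, these formulas read
$$
G=i\,(e^x\bullet H_L-e^{-x}\bullet H_R),\qquad C=-2\sinh\bullet\,G.\tag{7}
$$

Expand to second order in $\theta$ and average. There is an operator $K$ such that, for every $Y$,
$$\mathbb E\,\Phi_\theta Y\Phi_\theta^\dagger=Y+h\,(G^\dagger YG+KY+YK^\dagger)+o(h).$$
Taking $Y=I$ and comparing with Lemma 1 gives
$$K+K^\dagger=-G^\dagger G-\tfrac12\int C(u)^\dagger C(u)\,d\mu(u).$$

Now take $Y=S_t$. Write matrix entries in an orthonormal eigenbasis of $S_t$, with eigenvalues $s_i$, and put
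$$\gamma_{ij}^2=\int|C(u)_{ij}|^2\,d\mu(u).$$
We obtain
$$
\frac d{dt}\operatorname{tr}S_t^q=q\sum_{i,j}|G_{ij}|^2(s_i-s_j)s_j^{q-1}-\frac q2\sum_{i,j}\gamma_{ij}^2s_j^q.\tag{8}
$$

### 5.3 Splitting the Generator

The norm of $G$ can be arbitrarily large, since $\tau$ may be nearly singular. Define
$$\beta_{ij}=\int\big(|H_L(u)_{ij}|+|H_R(u)_{ij}|\big)\,d\mu(u).$$
Because $H_L(u)$ and $H_R(u)$ are contractions, $\sum_j\beta_{ij}^2\le4$.

**Lemma 3.** *For every $b\ge1$ there is a decomposition $G=G_b+X_b$ with*
$$|(X_b)_{ij}|\le\frac{\gamma_{ij}}{2b},\qquad|(G_b)_{ij}|\le4b\,\beta_{ij},\qquad G_b-G_b^\dagger=2i\,\mathrm{ad}_{B_b},$$
*where $B_b$ is Hermitian and $\|B_b\|^2\le1+b^2$.*

*Proof.* Write $b=\sinh\alpha$ and $c=\cosh\alpha$. Put
$$D(x)=\sinh^2x+c^2=\cosh(x+\alpha)\cosh(x-\alpha).$$
Adding and subtracting $\operatorname{sech}(x-\alpha)$ and $\operatorname{sech}(x+\alpha)$ gives
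$$
\frac{\cosh x}{D(x)}=\frac1c\int\cos(\alpha u)e^{iux}d\mu(u),\qquad
\frac{\sinh x}{D(x)}=\frac{-i}b\int\sin(\alpha u)e^{iux}d\mu(u).\tag{9}
$$
Set $G_b=(c^2/D)\bullet G$. By (7), $X_b=-\frac12(\sinh/D)\bullet C$. The first bound follows from (9) and Cauchy–Schwarz.

By (9), each function $c^2e^{\pm x}/D$ is an integral of $e^{iux}$ against $\mu$, with a weight of modulus at most $c+c^2/b\le4b$. This gives the second bound.

Finally, (7) gives $G_b-G_b^\dagger=2i(c^2\cosh/D)\bullet\mathrm{ad}_H$. So we may take
$$B_b=c\int\cos(\alpha u)\,\sigma_t^{iu/4}H\sigma_t^{-iu/4}\,d\mu(u).\qquad∎$$

### 5.4 Bounding the Growth

Terms of (8) with $s_i=s_j$ are nonpositive. A pair with $s_i>s_j$ contributes
$$
\Delta_{ij}=q(s_i-s_j)\big(|G_{ij}|^2s_j^{q-1}-|G_{ji}|^2s_i^{q-1}\big)-\frac q2\big(\gamma_{ij}^2s_j^q+\gamma_{ji}^2s_i^q\big).\tag{10}
$$
This is nonpositive if $s_j=0$. Two cases remain.

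**Distant pairs: $0<s_j\le s_i/2$.** Lemma 3 gives $|G_{ij}|^2\le\gamma_{ij}^2/(2b^2)+32b^2\beta_{ij}^2$. Choose $b^2=s_i/s_j$. The term containing $\gamma_{ij}$ is absorbed by the negative part of (10), leaving
$$\Delta_{ij}\le32q\,s_i^2s_j^{q-2}\beta_{ij}^2\le128q\,2^{-q}s_i^q\beta_{ij}^2.$$
Since $q^22^{-q}\le9/8$ for integers $q\ge2$, these pairs contribute at most
$$512q\,2^{-q}\operatorname{tr}S_t^q\le\frac{576}q\operatorname{tr}S_t^q.$$

**Close pairs: $s_i/2<s_j<s_i$.** Use Lemma 3 with $b=2$, and put $J=\mathrm{ad}_{B_2}$. The number $v=|(G-G^\dagger)_{ij}|$ satisfies
$$|G_{ij}|\le|G_{ji}|+v,\qquad v^2\le8|J_{ij}|^2+\tfrac14(\gamma_{ij}^2+\gamma_{ji}^2).$$
For $A>A'>0$, the maximum of $(g+v)^2A'-g^2A$ over real $g$ is $v^2AA'/(A-A')$. The first term of (10) is therefore at most $Wv^2$, where
$$W=\frac{q\,(s_is_j)^{q-1}}{\sum_{k=0}^{q-2}s_i^ks_j^{q-2-k}}.$$
Keeping only the largest term of the denominator gives $W\le qs_is_j^{q-1}\le2qs_j^q$. So the terms containing $\gamma$ are again absorbed. Two applications of the AM–GM inequality give
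$$W\le\frac q{q-1}(s_is_j)^{q/2}\le\frac q{(q-1)^2}\sum_{k=1}^{q-1}s_i^ks_j^{q-k}.$$
Each unordered pair is counted once. By Lemma 2 and $\|B_2\|^2\le5$, the close pairs contribute at most
$$
\frac{4q}{(q-1)^2}\sum_{k=1}^{q-1}\operatorname{tr}\big(S_t^kJS_t^{q-k}J\big)\le\frac{80q}{(q-1)^2}\operatorname{tr}S_t^q\le\frac{320}q\operatorname{tr}S_t^q.
$$

Adding the two cases,
$$\frac d{dt}\log\operatorname{tr}S_t^q\le\frac{900}q.$$

Layer $l$ of (1) consists of deterministic unitaries and one such rotation, with $H=H_l/\|H_l\|$ and $t=w_l^2\|H_l\|^2$. Before the first layer, $\xi_0=\rho^{1/2}$ is a deterministic unit vector, so $\operatorname{tr}S_0^q=1$. Integrating over the layers proves Theorem 3. ∎

## 6 Lower Bounds

A *probe of quality* $\eta>0$ is a circuit together with a standard normal linear combination $\varphi$ of its parameters and a measurement outcome $x$ satisfying $\mathbb E\cos(x-\varphi)=\eta$.

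An *$N$-bit procedure* is one that, for each value of an instance-independent random seed, has at most $2^N$ possible outputs. This includes every adaptive algorithm using $N$ shots of a $\pm1$-valued observable.

**Lemma 4.** *Run $m$ probes of quality $\eta$ with independent parameters, and suppose $\eta^m\ge4\epsilon$. Assume that an $N$-bit procedure finds an $\epsilon$-surrogate with probability $2/3$ for every $\pm1$-valued function of the outcomes whose loss has variance at least $\epsilon^2$. Then*
$$N+2\ge\epsilon^2(7/4)^m.$$

*Proof.* Let $\zeta$ be a standard Gaussian vector in $\mathbb R^{2^m}$, and put
$$g(x)=\Big\langle\zeta,\ \bigotimes_{j=1}^m(\cos x_j,\sin x_j)\Big\rangle.$$
Use the observable $\operatorname{sgn}g(x)$, with loss $\mathcal L_\zeta$. Regard $\bar g=g(\varphi_1,\dots,\varphi_m)$ as a function of the parameters. The Gaussian process $g$ has covariance $\prod_j\cos(x_j-x_j')$. Hence
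$$\mathbb E_\zeta\langle\mathcal L_\zeta,\bar g\rangle=\sqrt{2/\pi}\,\eta^m,\qquad\mathbb E_\zeta\|\bar g\|\le1.$$

For each seed, clip the possible outputs to $[-1,1]$ and add the constant functions $\pm1$. Let $M\ge0$ be the maximum of $\langle F,\bar g\rangle$ over this set. For each $\zeta$, with probability at least $2/3$ over the seed,
$$M\ge\langle\mathcal L_\zeta,\bar g\rangle-\epsilon\|\bar g\|.$$
This holds even when the variance promise fails, because a constant in $[-1,1]$ is then an $\epsilon$-surrogate. Therefore
$$\mathbb EM\ge\tfrac23\big(\sqrt{2/\pi}-\tfrac14\big)\eta^m\ge\eta^m/3.$$

The second-moment matrix of $(\cos\varphi,\sin\varphi)$ has norm $(1+e^{-2})/2\le4/7$. So for fixed $\|F\|\le1$, the variable $\langle F,\bar g\rangle$ is a centered Gaussian of variance at most $(4/7)^m$. The Gaussian maximal inequality gives
$$\mathbb EM\le\sqrt{2(N+2)\log2}\;(4/7)^{m/2}.$$
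Compare the two bounds and use $\eta^m\ge4\epsilon$. ∎

### 6.1 Commuting Generators

*Proof of Theorem 2.* Center all parameters at zero. Put $\ell=\log(1/(4\epsilon))$ and $m=\lfloor\sqrt{T\ell}/9\rfloor$. For large $C_0$ we have $1\le m\le p$.

Give each probe $\lfloor p/m\rfloor$ parameters, and give unused parameters the zero generator. The sum of a probe's parameters has variance $t\ge T/(2m)\ge16$. Let $\varphi$ be this sum divided by $\sqrt t$. Let $D\ge4$ be the largest power of two with $D^2\le t$.

The probe is a $D$-level clock in the sine state [21], and all of its gates have the same generator:
$$|\psi\rangle=\sqrt{2/D}\sum_{j=0}^{D-1}\sin(\pi j/D)|j\rangle,\qquad H=t^{-1/2}\sum_{j=0}^{D-1}j\,|j\rangle\langle j|.$$
Here $\|H\|\le1$, and the gates together multiply $|j\rangle$ by $e^{ij\varphi}$. Measure the cyclic shift $|j\rangle\mapsto|j-1\rangle$, and call its eigenvalue $e^{ix}$. Then $\mathbb E[e^{ix}\mid\varphi]=e^{i\varphi}\cos(\pi/D)$, so $\eta=\cos(\pi/D)$.

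Using $\cos u\ge e^{-u^2}$ for $|u|\le1$, and $D^2>t/4$, we get
$$\eta^m\ge e^{-\pi^2m/D^2}\ge e^{-8\pi^2m^2/T}\ge e^{-\ell}=4\epsilon.$$
Lemma 4 gives $N+2\ge\epsilon^2(7/4)^m$. Since $\ell\ge\frac13\log(1/\epsilon)$, this is the claimed bound when $C_0$ is large enough. ∎

The DLA of this circuit is abelian. Thus, in the worst case, an exponential DLA makes a region no harder to learn than an abelian one, up to the constant in the exponent.

### 6.2 Pauli Generators

**Proposition 1.** *There is a constant $c_1>0$ such that, for common width $w\le1$ and single-qubit Pauli generators, finding a $1/8$-surrogate can require*
$$\tfrac1{64}(7/4)^m-2\ \text{ shots},\qquad m=\big\lfloor c_1\min\{T^{1/3},w^{-2}\}\big\rfloor.$$

*Proof.* Assume $m\ge1$. Each probe has $n=\lfloor p/m\rfloor$ qubits with gates $e^{ia_jZ_j}$, centered at zero. Put $t=nw^2$, $h=t^{1/4}$ and $\varphi=\sum_ja_j/\sqrt t$. For small $c_1$ we have $2\le h\le\sqrt n$.

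We use a spin-squeezed input [22]. Choose the eigenbasis $|y\rangle$, $y\in\{\pm1\}^n$, of the $Y_j$ so that $X_j$ flips $y_j$ without a phase. Give $|y\rangle$ an amplitude proportional to $\max\{0,1-|\sum_jy_j|/h\}$. The resulting state $\psi$ satisfies $\|\sum_jY_j\psi\|\le h$. For uniform $y$, the standard estimates of central binomial probabilities give
$$\|(X_j-I)\psi\|^2\le\frac{(2/h)^2\Pr[\,|\sum_iy_i|\le h+2\,]}{\frac14\Pr[\,|\sum_iy_i|\le h/2\,]}=O(h^{-2}).$$

After the gates, measure $x=-\sum_jY_j/(2\sqrt t)$. Put $\bar c=\mathbb E\cos2a_j$. In the Heisenberg picture, $2\sqrt t(\varphi-x)$ equals
$$\bar c\sum_jY_j+\sum_j(\cos2a_j-\bar c)Y_j-\sum_j\sin(2a_j)(X_j-I)+\sum_j(2a_j-\sin2a_j).$$
Within each of the last three sums, the coefficients are independent and centered. The four terms applied to $\psi$ thus have mean squared norms at most $h^2$, $O(nw^4)$, $O(nw^2/h^2)$ and $O(nw^6)$. Hence
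$$1-\eta\le\tfrac12\mathbb E(x-\varphi)^2=O\big(\sqrt{m/T}+w^2\big).$$
For small $c_1$ this gives $\eta^m\ge1/2$. Apply Lemma 4 with $\epsilon=1/8$. ∎

For Pauli circuits, polynomial-cost surrogates therefore first fail at a width between the orders $\log p/\sqrt p$ and $\log^{3/2}p/\sqrt p$.

## 7 Extensions and Approximations

### 7.1 Gradients and Higher Derivatives

**Corollary 2.** *Let $\|H_l\|\le1$, let all widths equal $w\le1$, and put $T=pw^2$. Fix $j\ge1$ and let $\epsilon\le1/16$. One can learn $\widehat{\mathcal L}$ with*
$$\mathbb E\,\|\nabla^j\widehat{\mathcal L}(a)-\nabla^j\mathcal L(a)\|_2^2\le\epsilon^2$$
*at cost $\mathrm{poly}(p/(w\epsilon))\exp\big(O(\sqrt{T\log(p/(w\epsilon))})\big)$.*

*Conversely, if $T$ exceeds a sufficiently large multiple of $\log(1/(w\epsilon))$, learning the gradient field to this accuracy can require $\exp\big(\Omega(\sqrt{T\log(1/(w\epsilon))})\big)$ shots.*

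The two exponents match, for example, when $w=p^{-\kappa}$ with $0<\kappa<1/2$.

*Proof.* Run Algorithm 1 at accuracy $\epsilon_0$, with $k$ increased by $j$. Let $\partial^\alpha$ be a derivative of order $j$ in the variables $z_l$.

The function $\partial^\alpha(\mathcal L-P_0\mathcal L)$ consists of Hermite terms of $\partial^\alpha\mathcal L$ having degree at least $k-j$ in some variable. The argument of (5) bounds its norm by $2^j\epsilon_0$. On the range of $P_0$, the operator $\partial^\alpha$ has norm at most $k^{j/2}$.

Rescale to the variables $a_l$ and sum over the $p^j$ entries. The total error is at most $(\sqrt p/w)^j(2^j+k^{j/2})\epsilon_0$. Since $k=O(p+\log(1/\epsilon_0))$, it suffices to take $\epsilon_0=(w\epsilon/p)^{O(1)}$.

For the converse, project the output field onto the closed subspace of gradient fields in $L^2$. By the Gaussian Poincaré inequality, this determines $\mathcal L-\mathbb E\mathcal L$ to error $w\epsilon$. Another $O(\log(1/(w\epsilon)))$ bits specify $\mathbb E\mathcal L$ to the same error. Now apply the bit bound of Theorem 2 at accuracy $2w\epsilon$. ∎

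### 7.2 Hamiltonian Layers and Hypercubes

**Proposition 2.** *Consider $p/d$ layers*
$$V_l\exp\Big(iA_l+i\sum_{s=1}^da_{l,s}H_{l,s}\Big),$$
*with arbitrary Hermitian $A_l$ and $\|H_{l,s}\|\le1$. Let the $a_{l,s}$ be independent and symmetric, with variance $w^2$ and $|a_{l,s}|\le2w$. Then Theorem 1 holds with $T=pw^2$ and error $\epsilon+O\big(dw(1+dT)\big)$.*

For constant $d$ and $T=O(\log^2p)$, the additional error is $\tilde O(p^{-1/2})$.

*Proof.* We may assume $\nu=dw\le1$. In one layer, the differential of the matrix exponential, as used in [1], produces the effective generators
$$\tilde H_s=\int_0^1e^{-iuA}H_se^{iuA}\,du,\qquad\|\tilde H_s\|\le1.$$
Put $Y=\sum_sa_s\tilde H_s$. By the Dyson series the layer equals
$$Ve^{iA}\big(I+iY-\tfrac12Y^2+iB(a)+O(\nu^3)\big).$$
Here $B(a)$ is quadratic in $a$, has norm $O(\nu^2)$, and is Hermitian by unitarity.

Compare this with the layer $Ve^{iA}e^{i\mathbb EB}\prod_se^{ib_s\tilde H_s}$, where $b_s\sim N(0,w^2)$. Identify the affine functions of $a$ and $b$ by the isometry $a_s\leftrightarrow b_s$. Remove the common factor $Ve^{iA}$, and project each channel onto these affine functions. By symmetry, the terms through second order give, in both cases,
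$$\mathrm{id}+i\,\mathrm{ad}_Y-\tfrac{w^2}2\sum_s\mathrm{ad}_{\tilde H_s}^2+i\,\mathrm{ad}_{\mathbb EB}.$$
Before projection, both remainders have root-mean-square diamond norm $O(\nu^3)$.

Let $P$ project onto the functions that are affine in each layer. Replacing the layers one at a time changes $P\mathcal L$ by $O(\nu^3)$ per layer, and by $O(\nu dT)$ in total. Also $\|\mathcal L-P\mathcal L\|^2\le(p/d)\,O(\nu^4)=O(\nu^2dT)$.

Apply Theorem 4 to the Gaussian circuit, project its approximant by $P$, and transfer it by the isometry. This increases neither its norm nor its rank at the cuts between layers. Now run Algorithm 1 layer by layer with the basis $(1,a_{l,1}/w,\dots,a_{l,d}/w)$. Estimates (5) and (6) hold with the additional error $O(\nu(1+dT))$. ∎

## 8 Concluding Remarks

The worst-case cost of learning a Gaussian region of a quantum loss landscape is governed by its total variance, whatever the dimension of the DLA. The exponent is $\Theta(\sqrt{T\log(1/\epsilon)})$. Below the thresholds of Corollary 1, one round of loss measurements gives a polynomial-cost classical model. Above them there are landscapes of non-negligible variance that have no polynomial-size description.

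The results have limits. The guarantees are averages over the chosen region, so they do not certify a training trajectory that leaves it or concentrates on a rare subset. The observables in the lower bounds are black boxes and need not have small circuits. The constants have not been optimized for practical use.

Two questions remain open. One is the exact exponent for Pauli generators, where Theorem 1 and Proposition 1 do not match. The other is whether the square-root law survives when parameters recur throughout the circuit, as they effectively do in a single exponential containing all $p$ noncommuting terms.
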